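# Uncertainty Quantification for Compositional Functionals in Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ročková (2020) obtained Bernstein–von Mises (BvM) theorems for the average and the squared norm of a regression function under spike-and-slab deep ReLU priors. They left open the case of weighted averages. We show that their adaptive prior fails for every non-constant weight, and that summing a random number of spike-and-slab networks repairs it. The resulting posterior is sparse and contracts at adaptive near-minimax rates. It satisfies the BvM theorem simultaneously for all weights that deep networks of size about $J$ approximate within $J^{-r}$, where $r>1/2$. These include compositional weights whose smoothness is far below half the dimension. The Gaussian approximation holds in total variation for each weight, for every data set, and with no assumption on the regression function. We also obtain a BvM theorem for the entire function in a weak norm, and for smooth nonlinear functionals of compositional regression functions. No prior with near-minimax contraction permits an exponent $r<1/2$.

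## 1 Introduction

Much of the statistical appeal of deep networks comes from their ability to exploit structure. When a regression function is a composition of low-dimensional maps, sparse ReLU networks recover it at a rate governed by the dimensions of the components (Schmidt-Hieber, 2020). Bayesian networks adapt to unknown smoothness (Polson and Ročková, 2018) and to such compositions (Castillo and Egels, 2025). It is natural to ask whether depth brings a similar benefit to *inference*.

Posterior credible sets are calibrated when a Bernstein–von Mises (BvM) theorem holds, that is, when the posterior of the quantity of interest is close to a Gaussian law around an efficient estimator. Castillo and Rousseau (2015) gave a general theory for functionals, and showed that adaptive priors can violate it. For Bayesian CART with one covariate, Ročková (2019) obtained an adaptive result under self-similarity. For series priors, BvM theorems for the whole function hold in weak Sobolev and multiscale norms (Castillo and Nickl, 2013, 2014), including adaptive versions (Ray, 2017; Agapiou and Castillo, 2024). In dimension $p$, such norms control linear functionals whose weights have about $p/2$ derivatives. Rosa (2026) gives quantitative bounds for series and histogram priors.

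Our starting point is Wang and Ročková (2020), henceforth WR20. They consider spike-and-slab ReLU networks and an $\alpha$-Hölder truth. Their BvM theorems cover linear functionals with a *constant* weight when $\alpha<p$, and the squared norm when $p/2<\alpha<p$. They ask about general weights and about the entire function. Other work on network posteriors treats gradient-based importance (Liu, 2019), predictions (Sun et al., 2021) and inflated $L^2$ credible balls (Franssen and Szabó, 2022; Ohn, 2026).

We work in the model of WR20,
$$Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n,\tag{1}$$
with $p$ fixed and arbitrary fixed covariates $x_i\in[0,1]^p$. The law of $Y=(Y_1,\dots,Y_n)$ is $\mathbb P_0$. Functions are identified with their vectors of values at the design points, and
$$\langle u,v\rangle=\frac1n\sum_{i=1}^n u(x_i)v(x_i),\qquad \|u\|^2=\langle u,u\rangle .$$
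We study linear functionals $\Psi(f)=\langle a,f\rangle$ and smooth nonlinear ones, such as $\Psi(f)=\|f\|^2$.

**Definition 1.1.** Let $\Psi$ have derivative $a$ at $f_0$, and let $\hat\Psi=\Psi(f_0)+\langle a,\epsilon\rangle$ be the efficient centering. The *BvM property* holds if the bounded Lipschitz distance $d_{BL}$ between the posterior law of $\sqrt n(\Psi(f)-\hat\Psi)$ and $N(0,\|a\|^2)$ tends to zero in $\mathbb P_0$-probability.

For a linear functional, $\hat\Psi=\langle a,Y\rangle$. We use one prior, which depends neither on the functional nor on any smoothness index. The table compares the results. The class $\mathcal G(r,B)$, defined in Section 2.2, contains Hölder functions with $r=\alpha/p$ and compositions with an exponent $r$ that does not depend on $p$.

| | WR20 | This paper |
|---|---|---|
| Weight $a$ | constant | $\mathcal G(r,B)$, $r>1/2$ |
| Truth, linear case | Hölder, $\alpha<p$ | arbitrary |
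| Approximation, linear case | weak, in probability | total variation, for every $Y$ |
| Entire function | open | BvM in a weak norm |
| Nonlinear functionals | $\|f\|^2$ | smooth functionals, including $\|f\|^2$ |
| Truth, nonlinear case | Hölder, $p/2<\alpha<p$ | $\mathcal G(r,B)$, $r>1/2$ |

Our prior differs from theirs, and Theorem 4.1 shows that a change is necessary.

Section 2 introduces the prior and its concentration rate. Section 3 states the BvM theorems, and Section 4 gives two converse results. Section 5 is a discussion. All proofs are in the Supplemental Material (Section 6).

## 2 Deep ReLU Networks

Let $\sigma(u)=\max(u,0)$, applied coordinatewise. A network with $L\ge1$ hidden layers is a map
$$g(x)=w_0+\sum_{j\ge1} w_jZ_{L,j}(x),\qquad Z_l(x)=\sigma\big(W_lZ_{l-1}(x)+b_l\big),\qquad Z_0(x)=x.\tag{2}$$
We call $(W_l,b_l)_{l\le L}$ the *deep* parameters and $w$ the *top layer*.

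### 2.1 Sums of Spike-and-Slab Networks

Fix $\lambda,\lambda_s>0$. A *block* is a random network (2) drawn as follows. Its law $\nu$ does not depend on $n$.

1. Draw a width $N\ge1$ with probability $\lambda^N/((e^\lambda-1)N!)$. The block has $L_N=\lceil\log^2(eN)\rceil$ hidden layers of width $N$. Let $P_N$ be its number of deep parameters.
2. Draw $s\in\{0,\dots,P_N\}$ with probability proportional to $e^{-\lambda_s s}$. Choose $s$ deep parameters uniformly at random and give them independent Uniform$[-1,1]$ values. Set the others to zero.
3. Draw the top layer $w_0,\dots,w_N$ independently from $N(0,1)$.

This is essentially the adaptive prior of WR20, with the depth tied to the width instead of the sample size. Our prior $\Pi$ is the law of
$$f=\frac1{\sqrt n}\sum_{k=1}^K g_k,\qquad g_k\overset{iid}{\sim}\nu,\qquad \Pi(K=k)=\pi_k=\binom{k+\kappa-1}{k}2^{-k-\kappa},\quad k\ge0,\tag{3}$$
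where $K$ is independent of the blocks. The integer $\kappa\ge2$ is the prior mean of $K$. In asymptotic statements we assume
$$\kappa=\kappa_n\to\infty,\qquad \kappa_n=n^{o(1)}.\tag{4}$$
The growth may be arbitrarily slow.

After shorter blocks are padded with identity connections, $f$ is one sparse ReLU network with a fully connected Gaussian top layer. Its number of free nonzero parameters is $S=\sum_{k\le K}(s_k+N_k+1)$.

The additive form is borrowed from BART (Chipman et al., 2010), and Van Boxel (2024) uses it with small networks. Expansions with a negative binomial number of terms appear in Wolpert et al. (2011).

### 2.2 Functions Approximable by Deep ReLUs

**Definition 2.1.** For $r>0$ and $B\ge2$, the class $\mathcal G(r,B)$ consists of all $a:[0,1]^p\to[-B,B]$ with the following property. For every integer $J\ge2$, some network $a_J$ satisfies $\|a-a_J\|\le BJ^{-r}$ and has at most $B\log J$ hidden layers and at most $BJ\log J$ nonzero parameters, all in $[-1,1]$.

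The next lemma restates the composition argument of Schmidt-Hieber (2020).

**Lemma 2.1.** *Let $h_1,\dots,h_d\in\mathcal G(r,B)$ take values in $I$, where $I=[0,1]$ or $I=[-B,B]$. Let $\psi$ be $\beta$-Hölder on $I^d$. Then $\psi(h_1,\dots,h_d)\in\mathcal G(r',B')$ with $r'=\min\{r(\beta\wedge1),\beta/d\}$. The constant $B'$ depends only on $r,B,\beta,d$ and the Hölder norm of $\psi$.*

**Example 1 (Hölder functions and compositions).** Coordinate maps are exact networks. Hence an $\alpha$-Hölder ball on $[0,1]^p$ lies in $\mathcal G(\alpha/p,B)$ for some $B$, whatever the design. Now consider $\psi_k\circ\dots\circ\psi_0$, a composition of maps between unit cubes in which each coordinate of $\psi_i$ is $\beta_i$-Hölder and depends on $d_i$ variables. Iterating the lemma gives
$$r=\min_i\ \frac{\beta_i}{d_i}\prod_{l>i}(\beta_l\wedge1).$$
For instance, $\psi(x_1x_2\cdots x_p)$ has $r=\beta$ when $\psi$ is $\beta$-Hölder. Thus $\beta>1/2$ suffices for our results in every dimension.

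**Example 2 (indicators).** Take the regular grid $\{1/k,\dots,1\}^p$ and a grid point $v$. The map $\sigma(1-2^\ell\sum_j\sigma(x_j-v_j))$ equals $\mathbb I(x\le v)$ outside a fraction $p2^{-\ell}$ of the design. A nonnegative value held in two identical units can be doubled by one layer with unit weights, so this map needs $O(\ell)$ layers and parameters. For every $r$, all these indicators therefore lie in one class $\mathcal G(r,B)$.

### 2.3 Posterior Concentration

**Theorem 2.1.** *Assume (1), (3) and (4). Let $r>0$, $B\ge2$ and $\xi_n=n^{-r/(2r+1)}\log^4n$. Uniformly over designs and $f_0\in\mathcal G(r,B)$,*
$$\mathbb E_0\,\Pi\big(\|f-f_0\|>\xi_n\ \text{ or }\ S>n\xi_n^2\mid Y\big)\to0 .$$

*Proof.* See Section 6.2.

For Hölder functions the rate is $n^{-\alpha/(2\alpha+p)}\log^4n$, for every $\alpha>0$. The condition $r>1/2$ used below says that a function can be learned polynomially faster than $n^{-1/4}$.

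## 3 Semi-parametric BvM's

Following Castillo and Rousseau (2015), we study the posterior Laplace transform. For a linear functional, this means showing that the marginal likelihood barely changes when $Y$ is shifted by $ta/\sqrt n$. WR20 absorb the shift in the top layer. For non-constant $a$, their approach needs the hidden units to reproduce $a$ well enough for a no-bias condition of order $o(n^{-1/2})$; see their Remark 3.1.

We avoid that condition by using two properties of (3):
$$\pi_{k+1}\ge\pi_k/2,\qquad (k+1)\pi_{k+1}\ge\kappa\pi_k/2.\tag{5}$$
By the first, appending a block is always cheap. Consequently, a shift of the data by $Ta/\sqrt n$ changes the log marginal likelihood by only $o(T)$ as $T\to\infty$. By the second, the posterior is likely to contain a block whose hidden units approximate $a$, whether or not the data call for it. This makes the log marginal likelihood almost convex along $a$. An almost convex function with sublinear increments has a small slope.

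The last step is a one-sided form of Landau's inequality for derivatives. The overall argument is in the spirit of the Choquet–Deny (1960) theorem on harmonic functions of random walks.

### 3.1 Linear Functionals

**Theorem 3.1.** *Let $r>1/2$, $B\ge2$ and $0<\omega<r-1/2$. There is a constant $C=C(r,B,\omega,p,\lambda,\lambda_s)$ such that the following holds under the prior (3), with $\delta=C(\log\kappa)^{-\omega}$. For every $n$, every design, every $Y\in\mathbb R^n$ and every $a\in\mathcal G(r,B)$ with $\|a\|>0$, the variable $U=\sqrt n\,(\langle a,f\rangle-\langle a,Y\rangle)$ satisfies*
$$\Big|\log \mathbb E^\Pi[e^{tU}\mid Y]-\tfrac12t^2\|a\|^2\Big|\le\delta|t|\qquad\text{for all }t\in\mathbb R,\tag{6}$$
$$d_{TV}\Big(\Pi(U\in\cdot\mid Y),\,N(0,\|a\|^2)\Big)\le\delta/\|a\| .\tag{7}$$
*Moreover, under (1) with an arbitrary $f_0$, the equal-tailed $(1-\gamma)$-credible interval for $\langle a,f\rangle$ covers $\langle a,f_0\rangle$ with probability within $2\delta/\|a\|$ of $1-\gamma$.*

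*Proof.* See Section 6.4. The argument does not use posterior concentration, which is why $f_0$ is unrestricted.

### 3.2 The Entire Function

Write $\mathcal G=\mathcal G(r,B)$, $\|u\|_{\mathcal G}=\sup_{a\in\mathcal G}|\langle a,u\rangle|$ and $\mathbb W=\sqrt n\,\epsilon$. The process $a\mapsto\langle a,\mathbb W\rangle$ is centered Gaussian with covariance $\langle a,a'\rangle$.

**Theorem 3.2.** *Assume (3) and (4), and let $r>1/2$. The bounded Lipschitz distance in $\ell^\infty(\mathcal G)$ between the posterior law of $(\sqrt n\langle a,f-Y\rangle)_{a\in\mathcal G}$ and the law of $(\langle a,\mathbb W\rangle)_{a\in\mathcal G}$ tends to zero, uniformly over designs and $Y\in\mathbb R^n$.*

*Let $R_n$ be the posterior $(1-\gamma)$-quantile of $\sqrt n\|f-Y\|_{\mathcal G}$. Then $R_n$ is bounded, and there is a deterministic sequence $d_n\to0$ such that, for every $f_0$,*
$$\mathbb P_0\big(\sqrt n\|f_0-Y\|_{\mathcal G}\le R_n-d_n\big)-d_n\ \le\ 1-\gamma\ \le\ \mathbb P_0\big(\sqrt n\|f_0-Y\|_{\mathcal G}\le R_n+d_n\big)+d_n .$$

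*Proof.* See Section 6.5.

The theorem gives simultaneous intervals of length $O(n^{-1/2})$, so the weight may be chosen after seeing the data. By Example 2, it also gives a band for the partial sums of $f_0$ on a grid.

**Remark 3.1.** This conclusion does not follow from a BvM theorem in a weak Hilbert norm. Let $1/2<\beta<p/2$. By Lemma 2.1, the functions $|j|_1^{-\beta}\cos(2\pi j\cdot x)$, $j\in\{1,\dots,M\}^p$, lie in a class $\mathcal G(\beta,B)$ with $B$ independent of $M$. On a fine grid they are orthogonal, and their squared norms sum to order $M^{p-2\beta}\to\infty$. So $\mathcal G(\beta,B)$ is not contained in ellipsoids of bounded Hilbert–Schmidt norm.

### 3.3 Squared $L^2$-norm and Other Nonlinear Functionals

**Theorem 3.3.** *Assume (1), (3) and (4), and let $f_0\in\mathcal G(r,B)$ with $r>1/2$. Suppose that for some $a\in\mathcal G(r',B')$ with $r'>1/2$,*
$$|\Psi(f)-\Psi(f_0)-\langle a,f-f_0\rangle|\le B'\|f-f_0\|^2\qquad\text{for all }f.\tag{8}$$
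*Then $\Psi$ has the BvM property. In particular, this holds in the following cases.*

*(i) $\Psi(f)=\|f\|^2$. The centering is $\|f_0\|^2+2\langle f_0,\epsilon\rangle$ and the variance is $4\|f_0\|^2$.*

*(ii) $\Psi(f)=n^{-1}\sum_i\psi(x_i,f(x_i))$, where $\psi(x,u)$ depends on $d\ge0$ coordinates of $x$, $\partial_u^2\psi$ is bounded, and $\partial_u\psi$ is $\beta$-Hölder on $[0,1]^d\times[-B,B]$ with $\beta\ge1$ and $\beta>(d+1)/2$.*

*Proof.* See Section 6.6. Theorem 3.1 handles the linear term and Theorem 2.1 the remainder.

For Hölder truths, part (i) covers every $\alpha>p/2$. For the compositional truths of Example 1, the required smoothness does not grow with $p$.

## 4 Limits of Adaptive Priors

We first return to the adaptive prior of WR20 (their Section 4). It draws a single network of depth $L_n\asymp\log n$ with a random width and an unscaled $N(0,1)$ top layer. Given the width, the number $s$ of nonzero deep parameters has probability proportional to $e^{-\lambda_ss}$. Write $\bar a=\langle a,1\rangle$.

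**Theorem 4.1.** *Use the adaptive prior of WR20. Let $f_0=0$ and let $a$ be bounded. The total variation distance between the posterior law of $\sqrt n\langle a,f-Y\rangle$ and*
$$N\big(-\langle a-\bar a,\mathbb W\rangle,\ \bar a^2\big)$$
*tends to zero in probability. Since $\bar a^2=\|a\|^2-\|a-\bar a\|^2$, the BvM property fails unless $\|a-\bar a\|\to0$.*

*Proof.* See Section 6.7. The posterior collapses onto constant functions.

Ray (2017) meets a related obstruction for spike-and-slab wavelet priors, and removes it by keeping the low frequencies in the slab. In (3), spare blocks play that role without a basis being fixed.

Next we show that no choice of prior can lower the exponent $1/2$ while keeping near-minimax contraction. Recall that $\beta$-Hölder weights have $r=\beta/p$.

**Theorem 4.2.** *Take the regular grid with $n=k^p$ points. Let $\alpha>0$, $0<\beta<p/2$ and $\xi_n=n^{-\alpha/(2\alpha+p)+o(1)}$. Let $\Pi_n$ be any priors such that $\mathbb E_0\Pi_n(\|f-f_0\|>\xi_n\mid Y)\to0$ uniformly over the unit $\alpha$-Hölder ball. Then there are $c>0$, truths $f_{0,n}$ in that ball and weights $a_n$ in the unit $\beta$-Hölder ball such that*
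$$\mathbb E_{f_{0,n}}\Pi_n\big(\sqrt n\,|\langle a_n,f-f_{0,n}\rangle|\le n^{c}\mid Y\big)\to0 .$$

*Proof.* See Section 6.8.

This is a limitation on the plug-in property of Bickel and Ritov (2003). The proof applies to any randomized estimator.

## 5 Discussion

Under the prior (3), posterior inference on a linear functional is valid whenever deep networks can learn its weight polynomially faster than $n^{-1/4}$. Compositional structure therefore helps inference in the same way that it helps estimation.

The proofs of Theorems 3.1 and 3.2 use only two facts about blocks. They are centered Gaussian given their hidden structure, and they satisfy the prior mass bound (14) below. Other blocks with these properties could be used. The two theorems also survive the addition to $f$ of an independent term $f'$ with any prior, including that of WR20. Indeed, conditioning on $f'$ only replaces $Y$ by $Y-f'$, and the bounds are uniform in the data.

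Several limitations remain. The bound (7) decays only logarithmically in $\kappa$. The boundary case $r=1/2$ is not settled. Theorem 3.3 does not treat the squared norm for $\alpha\le p/2$, where results for series priors use a bias correction (Castillo and Rousseau, 2015). We have not studied posterior computation.

## 6 Supplemental Material

### 6.1 Rudiments

Constants $C$ may change from line to line. They never depend on $n$, $\kappa$, the design, the data, or the particular member of $\mathcal G(r,B)$. Covariance operators refer to the inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^n$. Put
$$\theta=\sqrt nf=\sum_{k\le K}g_k,\qquad y=\sqrt nY,\qquad \eta=\theta-y,\qquad \phi(u)=e^{-\|u\|^2/2}.$$
The posterior has density $\phi(y-\theta)/m(y)$ with respect to the prior, where $m(y)=\int\phi(y-\theta)\,d\Pi$. Let $F=\log m$. Completing the square gives
$$\mathbb E^\Pi[e^{\langle u,\eta\rangle}\mid y]=\exp\{\|u\|^2/2+F(y+u)-F(y)\}.\tag{9}$$
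Differentiating gives the classical identities (see Brown, 1971) for the derivatives in a direction $a$:
$$D_aF(y)=\mathbb E^\Pi[\langle a,\eta\rangle\mid y],\qquad D_a^2F(y)=\operatorname{Var}^\Pi(\langle a,\theta\rangle\mid y)-\|a\|^2 .\tag{10}$$
In particular, $F+\|\cdot\|^2/2$ is convex.

For $u\in\mathbb R^n$, define
$$\Lambda(u)=-\log\int\phi(g-u)\,d\nu(g),\qquad d\rho_u(g)=e^{\Lambda(u)}\phi(g-u)\,d\nu(g),\qquad \mu(u)=\int g\,d\rho_u(g).$$
The function $\Lambda$ plays the role of the concentration function of van der Vaart and van Zanten (2008). Since $\nu$ is symmetric, $\Lambda$ is even and $\mu$ is odd. By the definition of $\rho_u$,
$$\mathrm{KL}(\rho_u,\nu)+\tfrac12\int\|g-u\|^2d\rho_u=\Lambda(u),\qquad\text{and hence}\qquad\|\mu(u)-u\|^2\le2\Lambda(u).\tag{11}$$
We use the Donsker–Varadhan inequality
$$\int G\,d\rho\le\mathrm{KL}(\rho,\nu)+\log\int e^G\,d\nu .\tag{12}$$

Let $z$ denote the width and deep parameters of a block. Given $z$, the block is $N(0,\Sigma_z)$ for some covariance $\Sigma_z$. With $Q_z(u)=\langle u,(I+\Sigma_z)^{-1}u\rangle$, Gaussian integration gives
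$$e^{-\Lambda(u)}=\mathbb E_\nu\big[\det(I+\Sigma_z)^{-1/2}e^{-Q_z(u)/2}\big].\tag{13}$$
In particular, $\Lambda(0)\le\Lambda(u)$.

### 6.2 Posterior Concentration Rate

**Proof of Lemma 2.1.** Theorem 5 of Schmidt-Hieber (2020), applied with his $N\asymp J$ and $m$ a large multiple of $\log J$, gives the following. Every function in a $\beta$-Hölder ball on $[0,1]^d$ is uniformly within $CJ^{-\beta/d}$ of a network with at most $C\log J$ layers and $CJ\log J$ nonzero parameters, all in $[-1,1]$.

Replacing $h_i$ by $(h_i+B)/(2B)$ if necessary, assume $I=[0,1]$. Clip the approximant of each $h_i$ to $[0,1]$ by $u\mapsto\sigma(1-\sigma(1-\sigma(u)))$, and call the result $\tilde h_i$. Clipping does not increase the error. Run these networks in parallel, padded with identity layers, and feed them to the approximant of $\psi$. By Jensen's inequality the error is at most
$$CJ^{-\beta/d}+C\sum_i\|h_i-\tilde h_i\|^{\beta\wedge1}\le CJ^{-r'}.\qquad\square$$

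**Lemma 6.1.** *Consider two blocks of width $N$ and depth $L$ whose parameters differ by at most $\vartheta$. Suppose one top layer is bounded by $A\ge1$. Then the blocks differ uniformly by at most $A(L+1)M^{L+1}\vartheta$, where $M=\max(N,p)+1$.*

*Proof.* Induction on $l$ gives $|Z_l|_\infty\le M^l$ and $|Z_l-Z_l'|_\infty\le lM^l\vartheta$. The outputs thus differ by at most $M^{L+1}\vartheta+ALM^{L+1}\vartheta$. $\square$

**Lemma 6.2.** *For $a\in\mathcal G(r,B)$ and $t\ge1$, we have $\Lambda(ta)\le Ct^{2/(2r+1)}\log^4(et)$.*

*Proof.* Let $J=\lceil t^{2/(2r+1)}\rceil+1$, so that $\|ta-ta_J\|\le B\sqrt J$. We first represent $ta_J$ exactly by a block.

Deleting units with no outgoing weight leaves $a_J$ with width at most $BJ\log J$. Replace its output by a hidden layer holding two copies each of $\sigma(a_J)$ and $\sigma(-a_J)$. Add $\ell=\lceil\log_2t\rceil$ layers in which each copy receives the sum of the two previous copies. The depth so far is at most $C\log J$.

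Take $N=\lceil C_0J\log J\rceil$ with $C_0$ large. Then $L_N\ge\log C_0\cdot\log J$ exceeds this depth. Pad to width $N$ with zero units and to depth $L_N$ with identity connections. Two top weights $\pm t2^{-\ell}\in[-1,1]$ now produce $ta_J$. This block has $s\le CN$ nonzero deep parameters.

Its width, sparsity and pattern have joint prior probability at least
$$\frac{\lambda^N}{(e^\lambda-1)N!}\,(1-e^{-\lambda_s})e^{-\lambda_ss}\,P_N^{-s}\ge e^{-CN\log N}.$$
Let $\vartheta^{-1}=(L_N+1)M^{L_N+1}$, so that $\log(1/\vartheta)\le C\log^3N$. Each of the $s+N+1$ free parameters falls within $\vartheta$ of its target with probability at least $\vartheta/10$. By Lemma 6.1, $\nu(\|g-ta_J\|\le1)\ge e^{-CN\log^3N}$. Therefore
$$\Lambda(ta)\le CN\log^3N+(B\sqrt J+1)^2/2\le CJ\log^4J.\qquad\square$$

**Proof of Theorem 2.1.** We follow the prior mass and entropy scheme of Ghosal and van der Vaart (2007). Let $\theta_0=\sqrt nf_0$, so that $y=\theta_0+\mathbb W$. The likelihood ratio is
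$$\mathcal L(\theta)=\exp\{\langle\theta-\theta_0,\mathbb W\rangle-\|\theta-\theta_0\|^2/2\}.$$
Put $A_n=C_1n^{1/(2r+1)}\log^4n$. For large $C_1$ and $n$, Lemma 6.2 and (4) give $\Lambda(\theta_0)\le A_n$ and $\kappa+1\le A_n$.

*The denominator.* Keeping only $K=1$ and applying Jensen's inequality,
$$\int\mathcal L\,d\Pi\ge\pi_1e^{-\Lambda(\theta_0)}\exp\langle\mu(\theta_0)-\theta_0,\mathbb W\rangle .$$
Here $\pi_1\ge e^{-A_n}$. By (11), the last exponent is centered Gaussian with variance at most $2A_n$. So the denominator exceeds $e^{-3A_n}$ with probability tending to one.

*The sieve.* For a small $c>0$ we have $\mathbb E_\nu e^{c(s+N+1)}\le3/2$. The generating function of $K$ is $x\mapsto(2-x)^{-\kappa}$, so $\mathbb E^\Pi e^{cS}\le2^\kappa$. Let $S_n=5A_n/c=o(n\xi_n^2)$. Let $\mathcal F_n$ be the event that $S\le S_n$ and all top weights are bounded by $n$. Then
$$\Pi(\mathcal F_n^c)\le e^{-4A_n}+2S_ne^{-n^2/2}\le2e^{-4A_n}.$$
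Since $\mathbb E_0\mathcal L(\theta)=1$, Markov's inequality shows that $\mathcal F_n^c$ has vanishing posterior mass.

*Entropy.* On $\mathcal F_n$, widths are at most $n$ and depths at most $C\log^2n$. The number of blocks and their widths and patterns are described by at most $3S_n+1$ integers in $[0,n^3]$. By Lemma 6.1, a parameter grid of mesh $e^{-C\log^3n}$ gives a $(1/n)$-net for the values of $\theta$ on $\mathcal F_n$. This net has at most $e^{H_n}$ points, where $H_n=CA_n\log^3n=o(n\xi_n^2)$.

With probability tending to one, $\|\mathbb W\|\le n$ and all net points satisfy $\langle\theta'-\theta_0,\mathbb W\rangle\le2\sqrt{H_n}\|\theta'-\theta_0\|$. In that case, throughout $\mathcal F_n$,
$$\langle\theta-\theta_0,\mathbb W\rangle\le2\sqrt{H_n}\,(\|\theta-\theta_0\|+1)+1 .$$
For large $n$, this gives $\mathcal L(\theta)\le e^{-n\xi_n^2/4}\le e^{-4A_n}$ on $\mathcal F_n\cap\{\|\theta-\theta_0\|^2>n\xi_n^2\}$. Dividing by the denominator completes the proof. $\square$

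### 6.3 Preparations for the Main Theorems

Fix $r>1/2$ and $0<\omega<r-1/2$, and put $q=1/(1+\omega)$. Then $2/(2r+1)<q<1$. By Lemma 6.2, there is a constant $R$ such that
$$\Lambda(ta)\le Rt^q\qquad\text{for all }t\ge1\text{ and }a\in\mathcal G=\mathcal G(r,B).\tag{14}$$
The first inequality in (5) and the symmetry of $\nu$ give
$$\int m(y+g)\,d\nu(g)=\sum_{k\ge0}\pi_k\int\phi(y-\theta)\,d\nu^{*(k+1)}(\theta)\le2m(y).\tag{15}$$

**Lemma 6.3.** *For all $y$ and $u$, $\ |F(y+\mu(u))-F(y)|\le\Lambda(u)+\log2$.*

*Proof.* By (12) and (15),
$$\int F(y+g)\,d\rho_u\le\mathrm{KL}(\rho_u,\nu)+F(y)+\log2 .$$
Since $F+\|\cdot\|^2/2$ is convex, the left side is at least
$$F(y+\mu(u))-\tfrac12\int\|g-\mu(u)\|^2d\rho_u\ \ge\ F(y+\mu(u))-\tfrac12\int\|g-u\|^2d\rho_u .$$
With (11), this gives $F(y+\mu(u))-F(y)\le\Lambda(u)+\log2$. For the reverse inequality, replace $(y,u)$ by $(y+\mu(u),-u)$. $\square$

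Lemma 6.3 controls the shift $\mu(Ta)$, whereas we need the shift $Ta$. We bridge the gap by PAC-Bayesian chaining (compare Audibert and Bousquet, 2007), applied to the posterior residual $\eta$. Define
$$X(\eta)=\log\Big(1+\int e^{\langle h,\eta\rangle-\|h\|^2/2}\,d\nu^{*3}(h)\Big).$$
This function is even and nonnegative. By (9) and three applications of (15), the integral has posterior mean at most $8$. With $\mathbb W$ in place of $\eta$, it has mean $1$. Jensen's inequality gives
$$\mathbb E^\Pi[X(\eta)\mid y]\le3\ \text{ for every }y,\qquad \mathbb E X(\mathbb W)\le3.\tag{16}$$

**Lemma 6.4.** *Write $a^{(T)}=\mu(Ta)/T$. For all $\eta\in\mathbb R^n$, $T\ge1$ and $a,b\in\mathcal G$,*
$$|\langle a-a^{(T)},\eta\rangle|\le X(\eta)/T+CT^{q-1},\tag{17}$$
$$|\langle a-b,\eta\rangle|\le3X(\eta)/T+2T\|a-b\|^2+CT^{q-1}.\tag{18}$$

*Proof.* Given $u_1,u_2,u_3$, take independent $g_i\sim\rho_{u_i}$ and set $h=g_1+g_2+g_3$. Then
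$$\|h\|^2/2\le2\Big\|\sum_iu_i\Big\|^2+2\sum_i\|g_i-u_i\|^2 .$$
Apply (12) to the product measures with $G=\pm\langle h,\eta\rangle-\|h\|^2/2$, and use (11). This yields
$$\Big|\Big\langle\sum_i\mu(u_i),\eta\Big\rangle\Big|\le X(\eta)+2\Big\|\sum_iu_i\Big\|^2+4\sum_i\Lambda(u_i).\tag{19}$$
Let $t_j=2^jT$, and choose $(u_1,u_2,u_3)=(t_{j+1}a,-t_ja,-t_ja)$. By (14),
$$|\langle a^{(t_{j+1})}-a^{(t_j)},\eta\rangle|\le\big(X(\eta)+12Rt_{j+1}^q\big)/t_{j+1}.$$
By (11) and (14), $a^{(t_j)}\to a$. Summing over $j\ge0$ proves (17); the series converges because $q<1$.

For (18), apply (19) to $(Ta,-Tb,0)$, using $\mu(0)=0$ and $\Lambda(0)\le\Lambda(Ta)$. Divide by $T$ and add (17) for $a$ and for $b$. $\square$

Let $\mathbf z=(K,z_1,\dots,z_K)$ and $\Sigma=\sum_k\Sigma_{z_k}$. Given $\mathbf z$ and $y$, the vector $\theta$ is Gaussian with covariance $I-(I+\Sigma)^{-1}$. Hence
$$\operatorname{Var}^\Pi(\langle a,\theta\rangle\mid\mathbf z,y)=\|a\|^2-Q,\qquad\text{where } Q=\langle a,(I+\Sigma)^{-1}a\rangle\le\|a\|^2.\tag{20}$$

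**Lemma 6.5.** *For all $y$, $T\ge1$ and $a\in\mathcal G$,*
$$\Pi\big(Q>(2RT^q+2)/T^2\mid y\big)\le4e^{RT^q}/\kappa .$$

*Proof.* Let $\mathcal B$ be the set of blocks with $Q_z(Ta)\le2RT^q+2$. Membership depends only on $z$. Since $\Sigma\succeq\Sigma_{z_k}$, we have $Q\le Q_{z_k}(a)$ for every $k$. It is therefore enough to bound the posterior probability that no block lies in $\mathcal B$.

Outside $\mathcal B$, the integrand in (13) at $u=Ta$ is at most $e^{-RT^q-1}$. So (14) gives
$$v:=\int_{\mathcal B}\phi(g)\,d\nu=\mathbb E_\nu\big[\det(I+\Sigma_z)^{-1/2}\mathbb I_{\mathcal B}\big]\ge e^{-RT^q}/2 .$$
Changing the sign of the top layer preserves both $\mathcal B$ and $\nu$. Thus, for every $y'$,
$$\int_{\mathcal B}\phi(y'-g)\,d\nu=\phi(y')\int_{\mathcal B}\cosh\langle y',g\rangle\,\phi(g)\,d\nu\ge v\,\phi(y').$$
Put $I_k=\int_{(\mathcal B^c)^k}\phi(y-g_1-\dots-g_k)\,d\nu^{\otimes k}$. The unnormalized posterior mass of having no block in $\mathcal B$ is $m_0=\sum_k\pi_kI_k$. The mass of having exactly one is at least $\sum_k(k+1)\pi_{k+1}vI_k$, which is at least $\kappa vm_0/2$ by (5). The required probability is thus at most $2/(\kappa v)$. $\square$

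### 6.4 Proof of Theorem 3.1

Choose $T=\max\{1,(\log\kappa/(2R))^{1/q}\}$. Then
$$e^{RT^q}/\kappa\le e^R\kappa^{-1/2}\le CT^{-2},\qquad T^{q-1}\le C(\log\kappa)^{-\omega}.$$

*The Laplace transform.* By (10), (16) and (17), $|D_{a-a^{(T)}}F|\le CT^{q-1}$ everywhere. Write $Ta=\mu(Ta)+T(a-a^{(T)})$. Lemma 6.3 and (14) then give
$$|F(y+Ta)-F(y)|\le CT^q\qquad\text{for all }y.$$
By (10), (20), the law of total variance and Lemma 6.5,
$$D_a^2F(y)\ge-\mathbb E^\Pi[Q\mid y]\ge-CT^{q-2}\qquad\text{for all }y.$$
Taylor's formula now yields
$$\pm T\,D_aF(y)\le F(y\pm Ta)-F(y)+\tfrac12T^2\cdot CT^{q-2}\le CT^q .$$
Hence, for a constant $C_0$,
$$\sup_y|D_aF(y)|\le\delta_0:=C_0T^{q-1}.\tag{21}$$
Together with (9), this proves (6) with $\delta_0$ in place of $\delta$.

*Total variation.* Enlarge $C_0$ so that $\delta_0^2\ge(2RT^q+2)/T^2$. Lemma 6.5 gives $\Pi(Q>\delta_0^2\mid y)\le CT^{-2}\le C\delta_0$. Given $\mathbf z$ and $y$, the variable $U$ is $N(M,\|a\|^2-Q)$ for some mean $M$. Averaging the bounds on the Laplace transform at $t=\pm1/\delta_0$ gives
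$$\mathbb E^\Pi\big[\cosh(M/\delta_0)\,e^{-Q/(2\delta_0^2)}\mid y\big]\le e .$$
Since $\cosh x\ge|x|$, it follows that $\mathbb E^\Pi[\,|M|\,\mathbb I(Q\le\delta_0^2)\mid y]\le e^{3/2}\delta_0$. We also have
$$d_{TV}\big(N(M,\|a\|^2-Q),N(0,\|a\|^2)\big)\le|M|/\|a\|+2Q/\|a\|^2 .$$
This follows from Pinsker's inequality when $Q\le\|a\|^2/2$, and is trivial otherwise. Averaging over $\mathbf z$ bounds the left side of (7) by
$$C\delta_0+e^{3/2}\delta_0/\|a\|+2\delta_0^2/\|a\|^2 .$$
We may assume $\delta_0\le\|a\|$, since (7) is otherwise trivial. As $\|a\|\le B$, the bound is at most $C\delta_0/\|a\|$, which proves (7).

*Coverage.* Let $d=\delta/\|a\|$. By (7), the posterior $\tau$-quantile of $U$ lies between the $(\tau-d)$- and $(\tau+d)$-quantiles of $N(0,\|a\|^2)$, for every $Y$. Quantiles at levels outside $(0,1)$ are read as $\mp\infty$. At $f=f_0$, the variable $U$ equals $-\langle a,\mathbb W\rangle$, which has exactly this normal law under $\mathbb P_0$. The coverage claim follows. $\square$

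### 6.5 Proof of Theorem 3.2

Fix $\tau\in(0,1)$. Applying (18) with $T=1/\tau$, and then (16), gives
$$\mathbb E^\Pi\Big[\sup_{a,b\in\mathcal G,\ \|a-b\|\le\tau}|\langle a-b,\eta\rangle|\ \Big|\ y\Big]\le C\tau^{1-q}.\tag{22}$$
The same bound holds for $\mathbb W$.

We next bound the size of a $\tau$-net of $\mathcal G$. For $a\in\mathcal G$ and $t\ge1$, (14) implies
$$\nu\big(\|g-ta\|^2\le2Rt^q+2\big)\ge e^{-Rt^q}-e^{-Rt^q-1}\ge e^{-Rt^q}/2 .$$
Choose $t\ge1$ with $t\tau>2(2Rt^q+2)^{1/2}$. These balls are then disjoint for $\tau$-separated points. Hence $\mathcal G$ has a $\tau$-net $a_1,\dots,a_D\in\mathcal G$ with $D\le2e^{Rt^q}$, a bound independent of $n$ and of the design.

By (9) and (21), for all $v\in\mathbb R^D$,
$$\Big|\log\mathbb E^\Pi\big[e^{\sum_jv_j\langle a_j,\eta\rangle}\mid y\big]-\tfrac12\Big\|\sum_jv_ja_j\Big\|^2\Big|\le\delta_0\sum_j|v_j|,$$
and $\delta_0\to0$. Take any sequence of designs and data. Every subsequence has a further subsequence along which $D$ is constant and the Gram matrix $(\langle a_i,a_j\rangle)$ converges. Along it, the Laplace transforms show that $(\langle a_j,\eta\rangle)_j$ and $(\langle a_j,\mathbb W\rangle)_j$ have the same weak limit. The bounded Lipschitz distance between these two vectors therefore tends to zero uniformly.

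Replace each $a\in\mathcal G$ by a nearest net point and use (22). The distance between the two processes is then at most $C\tau^{1-q}+o(1)$. Letting $\tau\downarrow0$ proves the first claim.

Taking $b=0$ and $T=1$ in (18) gives $\mathbb E^\Pi[\|\eta\|_{\mathcal G}\mid y]\le C$, so $R_n\le C/\gamma$. By the first claim, the Lévy distance between the posterior law of $\|\eta\|_{\mathcal G}$ and the law of $\|\mathbb W\|_{\mathcal G}$ is less than $d_n/2$ for some deterministic $d_n\to0$. Let $x_\pm$ be the $(1-\gamma\pm d_n/2)$-quantiles of $\|\mathbb W\|_{\mathcal G}$. For large $n$ and all $Y$, we have $R_n+d_n\ge x_-$ and $R_n-d_n<x_+$. Since $\sqrt n\|f_0-Y\|_{\mathcal G}=\|\mathbb W\|_{\mathcal G}$, both coverage inequalities follow. $\square$

### 6.6 Proof of Theorem 3.3

By (8),
$$\big|\sqrt n(\Psi(f)-\hat\Psi)-\sqrt n\langle a,f-Y\rangle\big|\le B'\sqrt n\,\|f-f_0\|^2 .$$
By Theorem 2.1, with posterior probability tending to one the right side is at most $B'\sqrt n\,\xi_n^2$. This tends to zero because $r>1/2$. By (6), applied along subsequences on which $\|a\|$ converges, the posterior law of $\sqrt n\langle a,f-Y\rangle$ is within $o(1)$ of $N(0,\|a\|^2)$ in $d_{BL}$. The BvM property follows.

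In (i), take $a=2f_0$. It lies in $\mathcal G(r,B')$ by Lemma 2.1, and the remainder is $\|f-f_0\|^2$. In (ii), take $a(x)=\partial_u\psi(x,f_0(x))$. Taylor's formula gives (8), and Lemma 2.1 gives $r'=\min\{r,\beta/(d+1)\}>1/2$. $\square$

### 6.7 Proof of Theorem 4.1

Let $E=\{s<L_n\}$. On $E$ some weight matrix vanishes, so $f$ is constant. The prior satisfies $\Pi(E^c)\le e^{-\lambda_sL_n}$ and $\Pi(s=0)\ge1-e^{-\lambda_s}$.

Write $f^\circ=f-\bar f$. The likelihood ratio against $f_0=0$ factors as
$$\exp\{n\bar f\bar\epsilon-n\bar f^2/2\}\cdot\exp\{n\langle f^\circ,\epsilon\rangle-n\|f^\circ\|^2/2\}.$$
The second factor has $\mathbb P_0$-mean one and does not involve the top bias $w_0$. Integrating the first factor over $w_0\sim N(0,1)$ gives at most $\Gamma_n=n^{-1/2}e^{n\bar\epsilon^2/2}$. The integrated likelihood ratio over $E^c$ is therefore $O_P(e^{-\lambda_sL_n})\,\Gamma_n$.

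On $\{s=0\}$ we have $f=w_0$. The integral over this event is
$$\Pi(s=0)\,(n+1)^{-1/2}\exp\Big\{\frac{n^2\bar\epsilon^2}{2(n+1)}\Big\}=\Pi(s=0)\,\Gamma_n(1+o_P(1)).$$
Hence $\Pi(E\mid Y)\to1$ in probability.

Given $E$, the constant $\bar f$ is a priori the sum of $w_0$ and an independent variable. Its density $h_n$ is thus $1$-Lipschitz, and $h_n(0)\ge(1-e^{-\lambda_s})/\sqrt{2\pi}$. The posterior density of $V=\sqrt n(\bar f-\bar\epsilon)$ given $E$ is proportional to $e^{-v^2/2}h_n(\bar\epsilon+v/\sqrt n)$. It therefore tends to the standard normal density in $L^1$, in probability. Finally, on $E$,
$$\sqrt n\langle a,f-Y\rangle=\bar aV-\langle a-\bar a,\mathbb W\rangle .$$
This proves the theorem. The conclusion is unchanged if the prior is conditioned on a fixed bound for $\|f\|_\infty$, because that event has posterior probability tending to one. $\square$

### 6.8 Proof of Theorem 4.2

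Since $\beta<p/2$, we can choose $\zeta$ with
$$\frac1{2\alpha+p}<\zeta<\min\Big\{\frac1p,\frac1{2\alpha+2\beta}\Big\}.$$
Let $h\asymp n^{-\zeta}$ be a multiple of the grid spacing. Rescale a fixed nonzero smooth bump to $D\asymp h^{-p}$ disjoint grid-aligned cubes of side $h$. The resulting functions $\psi_1,\dots,\psi_D$ are orthogonal and have a common empirical norm, with $\|\psi_j\|^2\asymp1/D$. For $v\in\{-1,1\}^D$, put
$$f_v=c_0h^\alpha\sum_jv_j\psi_j,\qquad a_v=c_0h^\beta\sum_jv_j\psi_j .$$
For a small constant $c_0$, these lie in the respective unit Hölder balls. The norm $\Delta=\|f_v\|\asymp h^\alpha$ does not depend on $v$. The choice of $\zeta$ gives
$$n\Delta^2\to\infty,\qquad\Delta=o(\xi_n),\qquad n\xi_n^2=o(D).$$

Let $P$ be the joint law of a uniform $v$, data $Y$ generated from $f_v$, and a posterior draw $f$. Define $P'$ in the same way, but with $Y$ generated from the zero function. Then $\mathrm{KL}(P,P')=n\Delta^2/2$, and $v$ is independent of $f$ under $P'$. Consider the event
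$$E=\{\|f\|\le2\xi_n,\ \langle f_v,f\rangle\ge\Delta^2/2\}.$$
Given $f$, the variable $\langle f_v,f\rangle$ is a Rademacher sum under $P'$. By Bessel's inequality, its squared coefficients sum to at most $\Delta^2\|f\|^2/D$. Hoeffding's inequality gives $P'(E)\le\exp\{-D\Delta^2/(32\xi_n^2)\}$. By the data-processing inequality,
$$P(E)\le\frac{\mathrm{KL}(P,P')+\log2}{\log(1/P'(E))}\le C\,\frac{n\xi_n^2}{D}\to0 .$$

The contraction assumption gives $P(\|f\|\le2\xi_n)\to1$. So $\langle f_v,f\rangle<\Delta^2/2$ with $P$-probability tending to one. On that event,
$$\sqrt n\,\langle a_v,f_v-f\rangle>\sqrt n\,h^{\beta-\alpha}\Delta^2/2\asymp n^{1/2-\zeta(\alpha+\beta)}.$$
Take $0<c<1/2-\zeta(\alpha+\beta)$. For each $n$, choose a value of $v$ at which the conditional probability of this event is at least its average, and set $f_{0,n}=f_v$ and $a_n=a_v$. $\square$
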